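\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Local Convergence of Polymatrix Competitive\\ Gradient Descent by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polymatrix competitive gradient descent (PCGD) is a method for $n$-player general-sum games whose step size need not shrink as the competition between the players grows. Ma, Letcher, Sch\"afer, Shi and Anandkumar proved its local convergence for step sizes below $1/(4\|S\|)$, where $S$ is the symmetric part of the game Hessian, by estimating complex eigenvalues and applying Ostrowski's theorem. We give a self-contained proof that rests on expanding a single square in a weighted norm. It uses no eigenvalues and no case distinctions, gives an explicit rate, and covers all step sizes below $1/\|S\|$, where the constant $1$ is optimal. Like the original proof, it assumes $S\succeq 0$. This hypothesis is missing from the printed statement of the original theorem, and we show that the statement is false without it.
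\end{abstract}

\section{Introduction}

\paragraph{Differentiable games} describe several agents who each control one block of variables and minimize a loss that depends on all blocks. If every agent follows its own gradient, the iterates can spiral away from an equilibrium, even in a bilinear zero-sum game. Corrections such as extragradient \cite{korpelevich} and symplectic gradient adjustment \cite{letcher} restore convergence, at the price of parameters that must be small compared with the coupling between the agents.

\paragraph{Competitive gradient descent and its polymatrix extension.}
Sch\"afer and Anandkumar \cite{cgd} removed this restriction for two-player zero-sum games by solving a regularized bilinear game at every step; see \cite{cgo} for a variant. Ma et al.\ \cite{pcgd} extended the method to $n$ players and general losses under the name PCGD. Their main result \cite[Theorem~3]{pcgd} is local exponential convergence for step sizes $\eta<1/(4\|S\|)$, however large the antisymmetric part of the game Hessian may be.

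\paragraph{The spectral proof.}
The only proof of this result that we know is the one in \cite{pcgd}. It uses Ostrowski's theorem \cite[10.1.3]{ortega} to reduce convergence to a bound on a spectral radius. It then writes each eigenvalue as a quotient of complex quadratic forms, separates real and imaginary parts, estimates the off-diagonal blocks of $S$, and treats three cases. The argument uses $S\succeq0$, in agreement with the abstract of \cite{pcgd}, which announces convergence to \emph{stable fixed points}. The printed theorem assumes a local Nash equilibrium instead, and this does not imply $S\succeq0$.

\paragraph{Proximal steps and matrix splittings.}
Our proof adapts classical ideas. Expanding a square is the usual way to show that a proximal step for a monotone operator is nonexpansive \cite{minty,rockafellar}. Azizian et al.\ \cite{azizian} compute the local rate of the proximal point method in games. He and Yuan \cite{heyuan} simplified the analysis of primal--dual algorithms by reading them as proximal steps in a weighted norm. In numerical linear algebra, the closest result that we know is the convergence theorem of Zhang and Benzi \cite{zhangbenzi} for P-regular splittings $M-N$, with $N$ Hermitian, of non-Hermitian positive definite matrices. It can supply the spectral bound when $S\succ0$, but its hypothesis excludes singular $S$, and hence bilinear zero-sum games. We invoke none of these results.

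\paragraph{Our contributions.}
We observe that PCGD is, to first order, a proximal step in a norm determined by the diagonal blocks of the game Hessian. In this norm the interaction terms never have to be bounded.
\begin{itemize}
\item We obtain a proof of a few lines (Appendix~\ref{app:main}) that PCGD converges locally to every stable fixed point, for any number of players with twice continuously differentiable losses. The range of step sizes is four times that of \cite{pcgd}, and the rate is explicit.
\item Independently of this proof, we show that the hypothesis $S\succeq0$ cannot be dropped or replaced by a weaker condition on $S$, and that the constant in our step size bound cannot be increased.
\end{itemize}

\section{Polymatrix Competitive Gradient Descent as a Proximal Step}
\label{sec:pcgd}

\paragraph{Setting and notation.}
Player $i\in\{1,\dots,n\}$ chooses $\theta^i\in\mathbb{R}^{d_i}$ to minimize $L^i(\theta)$, where $\theta=(\theta^1,\dots,\theta^n)\in\mathbb{R}^d$. All losses are twice continuously differentiable. As in \cite{pcgd}, the \emph{simultaneous gradient} and the \emph{game Hessian} are
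\[
\xi(\theta)=\bigl(\nabla_1L^1(\theta),\dots,\nabla_nL^n(\theta)\bigr),
\qquad
H(\theta)=\nabla\xi(\theta)=\bigl(\nabla_{ij}L^i(\theta)\bigr)_{i,j=1}^n .
\]
We split $H=H_d+H_o$ into its diagonal and off-diagonal blocks, and $H=S+A$ into its symmetric and antisymmetric parts. Matrices without an argument are evaluated at the point $\bar\theta$ under study. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_Q=(x^\top Qx)^{1/2}$ for symmetric $Q\succ0$. If $S=0$, we read $1/\|S\|$ as $\infty$.

\paragraph{The PCGD update} with step size $\eta>0$ is
\begin{equation}\label{eq:pcgd}
\theta_{k+1}=F(\theta_k),\qquad F(\theta)=\theta-\eta\bigl(I+\eta H_o(\theta)\bigr)^{-1}\xi(\theta).
\end{equation}

\paragraph{Which norm does it contract?}
Put
\begin{equation}\label{eq:split}
P=I-\eta H_d,\qquad M=I+\eta H_o=P+\eta H.
\end{equation}
In a quadratic game with $\xi(\theta)=H\theta$, the update is $\theta_{k+1}=M^{-1}P\theta_k$, that is,
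\[
P(\theta_{k+1}-\theta_k)=-\eta\,\xi(\theta_{k+1}).
\]
When $P\succ0$, this is an implicit gradient step, or proximal step, in the norm $\|\cdot\|_P$. We therefore measure distances in this norm. Since $P$ contains no interaction terms, the condition $P\succ0$ does not depend on them.

\section{Theoretical Results}
\label{sec:theory}

We take both of the following solution concepts from \cite{letcher}.

\begin{definition}
A point $\bar\theta$ is a \emph{local Nash equilibrium} if each $\bar\theta^i$ locally minimizes $L^i$ when the other players stay at $\bar\theta$. It is a \emph{stable fixed point} if $\xi(\bar\theta)=0$, $H$ is invertible, and $S\succeq0$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\bar\theta$ be a stable fixed point and let $0<\eta<1/\|S\|$. Put
\[
\sigma=1/\|H^{-1}\|,\qquad q=(1+\eta^2\sigma^2)^{-1/2}<1.
\]
Then $P\succ0$, and for every $r\in(q,1)$ there is an open neighborhood of $\bar\theta$ such that, for all $\theta_0$ in it, the iterates \eqref{eq:pcgd} are well defined and satisfy
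\[
\|\theta_k-\bar\theta\|_P\le r^k\,\|\theta_0-\bar\theta\|_P\qquad\text{for all }k\ge0.
\]
\end{theorem}

Since $\xi$ vanishes at every local Nash equilibrium, Theorem~\ref{thm:main} contains \cite[Theorem~3]{pcgd} under the condition $S\succeq0$ used in its proof. This condition is automatic if the interactions are pairwise zero-sum, meaning $H_o^\top=-H_o$, and in particular in two-player zero-sum games. Indeed, $S=H_d$ in that case, and $H_d\succeq0$ at a local Nash equilibrium.

As printed, \cite[Theorem~3]{pcgd} claims convergence for $0<\eta<1/(4\|S\|)$ at \emph{every} local Nash equilibrium with invertible $H$. That claim cannot be proved, as the following variant of \cite[Example~3]{letcher} shows.

\begin{example}\label{ex:nash}
Let two players control the scalars $x$ and $y$, with $L^1=L^2=\frac12(x^2+y^2)+2xy$. The origin is a strict Nash equilibrium, and
\[
H=S=\begin{bmatrix}1&2\\2&1\end{bmatrix}
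\]
is invertible with $\|S\|=3$. For $0<\eta<1/2$, each PCGD step multiplies a point $(t,-t)$ by $(1-\eta)/(1-2\eta)>1$. Thus PCGD diverges from points arbitrarily close to the origin for every $\eta<1/(4\|S\|)=1/12$.
\end{example}

The same failure occurs for every $S$ that Theorem~\ref{thm:main} leaves out. Hence $S\succeq0$ is exactly the condition on $S$ that makes the printed statement true.

\begin{proposition}\label{prop:necessary}
Let $\bar\theta$ be a local Nash equilibrium with $H$ invertible and $S\not\succeq0$, and let $0<\eta<1/(4\|S\|)$. Then there is a quadratic game whose game Hessian is invertible and has the same symmetric part $S$, and in which the origin is a Nash equilibrium to which PCGD does not converge locally.
\end{proposition}

Finally, the bound $1/\|S\|$ in Theorem~\ref{thm:main} cannot be replaced by $c/\|S\|$ with a constant $c>1$ independent of $n$.

\begin{example}\label{ex:sharp}
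Let $n\ge2$ players each control a scalar and share the loss $\frac12\theta^\top S\theta$, where $S=I-\frac1{n+1}\mathbf{1}\mathbf{1}^\top$ and $\mathbf{1}=(1,\dots,1)^\top$. Then $S\succ0$, $\|S\|=1$ and $H_d=\frac n{n+1}I$. For $\eta=\frac{2n+2}{2n-1}$ we find
\[
P=-\frac{I}{2n-1},\qquad M=\frac{(2n+1)I-2\,\mathbf{1}\mathbf{1}^\top}{2n-1}.
\]
Thus $M$ is invertible and $M^{-1}P\mathbf{1}=-\mathbf{1}$, so PCGD started at $t\mathbf{1}$ alternates between $\pm t\mathbf{1}$. As $n\to\infty$, we have $\eta\|S\|\to1$.
\end{example}

\section{Conclusion}
Near a stable fixed point, PCGD agrees to first order with a proximal step in the norm given by $I-\eta H_d$. This explains why competition does not limit the step size. When the square is expanded, the antisymmetric part of $H$ cancels from the cross term and survives only in a nonnegative term. Like the result of \cite{pcgd}, ours is local. Bounding the size of the neighborhood would require quantitative control of the continuity of the game Hessian.

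\appendix
\section{Proofs of the theoretical results}

\subsection{Local convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate so that $\bar\theta=0$. The blocks $\nabla_{ii}L^i$ are symmetric, so they are also the diagonal blocks of $S$. They inherit the bounds $0\preceq S\preceq\|S\|I$, and hence $P=I-\eta H_d$ satisfies $0\prec P\preceq I$.

Since $M=P+\eta H$, expanding the square gives, for every $y\in\mathbb{R}^d$,
\begin{equation}\label{eq:square}
\|My\|_{P^{-1}}^2
=\|y\|_P^2+2\eta\,y^\top Sy+\eta^2\|Hy\|_{P^{-1}}^2
\ \ge\ (1+\eta^2\sigma^2)\,\|y\|_P^2,
\end{equation}
where we used $S\succeq0$ and $\|Hy\|_{P^{-1}}\ge\|Hy\|\ge\sigma\|y\|\ge\sigma\|y\|_P$. Thus $M$ is invertible, and the choice $y=M^{-1}P\theta$ gives $\|M^{-1}P\theta\|_P\le q\|\theta\|_P$ for all $\theta$.

As $H_o(\theta)$ is continuous, $F$ is defined near $0$, and as $\theta\to0$,
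\[
F(\theta)=\theta-\eta\bigl(M^{-1}+o(1)\bigr)\bigl(H\theta+o(\|\theta\|)\bigr)=M^{-1}P\theta+o(\|\theta\|).
\]
Since $r>q$, it follows that $\|F(\theta)\|_P\le r\|\theta\|_P$ on some ball $\{\|\theta\|_P<\delta\}$. So $F$ maps this ball into itself, and the claim follows by iterating.
\end{proof}

\subsection{Necessity of the semidefiniteness condition}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
The blocks of $H_d$ are diagonal blocks of $S$, so $\|H_d\|\le\|S\|$. Hence both $P$ and $W=P+\eta S$ are positive definite. Put $G_t=S+tA$ and $T_t=(P+\eta G_t)^{-1}P$. The matrix $T_0=W^{-1}P$ is similar to $W^{-1/2}PW^{-1/2}$, so its largest eigenvalue is
\[
\max_{v\ne0}\frac{v^\top Pv}{v^\top Pv+\eta\,v^\top Sv}.
\]
This exceeds $1$, because $v^\top Sv<0$ for some $v$. By continuity, $T_t$ is defined and has spectral radius greater than $1$ for all small $t$. The polynomial $\det G_t$ is nonzero at $t=1$, so we can fix such a small $t$ with $G_t$ invertible.

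Consider the game with losses
\[
\tilde L^i(\theta)=\tfrac12(\theta^i)^\top S_{ii}\,\theta^i+\sum_{j\ne i}(\theta^i)^\top(G_t)_{ij}\,\theta^j .
\]
The diagonal blocks of $A$ vanish, so its game Hessian is $G_t$, with symmetric part $S$ and block-diagonal part $H_d$. Since $\bar\theta$ is a local Nash equilibrium of the original game, $S_{ii}=\nabla_{ii}L^i(\bar\theta)\succeq0$, and so the origin is a Nash equilibrium of the new game. In the new game, PCGD is the linear iteration $\theta_{k+1}=T_t\theta_k$. Convergence to the origin from a whole neighborhood would force $T_t^k\to0$, which is impossible because the spectral radius of $T_t$ exceeds $1$.
\end{proof}

\end{document}
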